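# Steady-State Convergence under Greedy Sampling: Q-Learning Maximizes a Lower Confidence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady-state convergence (SSC) describes constant-stepsize stochastic approximation (SA) in the long run, as the stepsize $\alpha$ tends to zero. For nonsmooth SA, existing SSC theory assumes that the iterates do not influence the data. This excludes $\varepsilon$-greedy Q-learning, whose sampling rule jumps at the fixed point whenever optimal actions tie. We prove SSC for contractive SA whose data kernel switches across hyperplanes through the fixed point. The limit is the invariant law of a diffusion with discontinuous covariance. For Q-learning with rare exploration, we show that the known $\sqrt\alpha$ overestimation turns into an underestimation of order $\sqrt{\alpha\log(1/\varepsilon)}$. Our main theorem identifies the policy that the algorithm selects in an ergodic Markov decision process with discount factor $\rho$ near one. Among tied and nearly tied policies, it maximizes the expected return minus $\sqrt{2\alpha\log((1-\rho)/\varepsilon)/|\mathcal S|}$ standard deviations of the return. Its entries for the competing actions settle at this best lower confidence bound rather than at their values.

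## 1 Introduction

Constant-stepsize SA approximates a fixed point $\theta^*$ by the recursion
$$
\theta_{t+1}=\theta_t+\alpha\big(\widetilde{\mathcal T}(x_{t+1},\theta_t)-\theta_t\big).
$$
In the long run the iterates fluctuate around $\theta^*$ on the scale $\sqrt\alpha$. Zhang and Xie [1] showed that, for a contractive mean operator and an exogenous Markov chain $\{x_t\}$, the scaled fluctuations have a limit. It depends only on the mean operator and one long-run covariance matrix. For Q-learning under a fixed behavior policy, they deduced that ties between optimal actions produce a bias of order $\sqrt\alpha$.

Q-learning is usually run differently: with probability $1-\varepsilon$, it takes the action with the largest current entry. Without ties, this rule is constant near the fixed point. With ties, it changes under arbitrarily small perturbations. The fluctuations then decide which data are observed, and no single covariance matrix describes the noise. Two questions arise.

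**Question 1.** Does SSC hold when the data kernel is discontinuous at the fixed point, and what is the limit?

**Question 2.** When several policies are optimal or nearly so, which one does $\varepsilon$-greedy Q-learning play in the long run? What do the entries of its table estimate?

### 1.1 Our Contributions

**Steady-State Convergence under Switching.** Theorem 1 answers Question 1 for a class of recursions whose kernels switch across finitely many hyperplanes. It covers $\varepsilon$-greedy Q-learning with nondegenerate noise, for every $\varepsilon>0$, every discount factor, and every pattern of ties.

**Reversal of the Bias.** Under a fixed behavior policy, the leading bias is nonnegative. Theorem 2 shows that, as $\varepsilon\downarrow0$, the leading bias of the greedy value vanishes. The tied entries are instead underestimated, on average, by order $\sqrt{\alpha\log(1/\varepsilon)}$.

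**Policy Selection.** Theorem 3, our main result, answers Question 2 for long horizons and $\varepsilon\ll1-\rho$. The greedy policy asymptotically maximizes
$$
\text{value of }\pi\;-\;\sqrt{\frac{2\alpha\log\big((1-\rho)/\varepsilon\big)}{|\mathcal S|}}\;\times\;\text{standard deviation of the return of }\pi. \tag{1}
$$
The algorithm never estimates a variance, yet it solves a mean–risk problem jointly over all states.

| Q-learning with ties | Fixed behavior policy [1] | $\varepsilon$-greedy policy (this work) |
|---|---|---|
| Noise in the limit | One covariance | One covariance per greedy policy |
| Average bias of tied entries | Nonnegative, order $\sqrt\alpha$ | Negative, order $\sqrt{\alpha\log(1/\varepsilon)}$ for small $\varepsilon$ |
| Selected policy | Not addressed | Maximizer of (1), for long horizons and rare exploration |

### 1.2 Related Approaches

SSC for nonsmooth SA was established in [2] for i.i.d. data and in [1] for Markovian data. Gaussian approximations in the smooth case appear in [1, 3, 4], and [5] computes the bias when the kernel depends smoothly on the iterate. Differential inclusions describe $\varepsilon$-greedy dynamics at the fluid scale [6]. The survey [7, Section 6.2] lists SA with discontinuous kernels, including $\varepsilon$-greedy policies, as an open direction.

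Overestimation by Q-learning is well known [8]. An opposing mechanism is known as the *hot stove effect*: a learner avoids an action that it underestimates, so the error persists. This makes learners risk averse in repeated choice problems [9–12]. Haupt and Narayanan [13] prove that $\varepsilon$-greedy bandit learning with sample means prefers a deterministic arm to symmetric risky arms of equal mean. The mechanism behind Theorems 2 and 3 is therefore not new. To our knowledge, the criterion (1) and a selection theorem for general ergodic Markov decision processes are.

Our proof of Theorem 1 follows the martingale approach to discontinuous diffusion limits [14]. It uses the uniqueness theorem of Bass and Pardoux [15], as does the theory of rank-based diffusions [16]. The proof of Theorem 3 uses the fact, emphasized in [17], that constant shifts are the slow direction of Q-learning when $\rho$ is near one.

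### 1.3 Notation and Organization

We write $\mathcal L(Z)$ for the law of $Z$ and $\mathcal W_2$ for the Wasserstein-2 distance. Positive constants $c,C$ may change from line to line. Sections 2 and 3 treat general SA. Section 4 applies the result to Q-learning, and Section 5 presents the selection theorem. Proofs are in the appendices.

## 2 Problem Setup

Let $\{P_\theta\}_{\theta\in\mathbb R^d}$ be a measurable family of Markov kernels. We study
$$
x_{t+1}\sim P_{\theta_t}(x_t,\cdot),\qquad
\theta_{t+1}=\theta_t+\alpha\big(\widetilde{\mathcal T}(x_{t+1},\theta_t)-\theta_t+\sqrt\alpha\,u(x_{t+1})\big). \tag{2}
$$
The bounded function $u$ allows us to model near ties. The usual recursion has $u=0$.

**Assumption 1 (Noise and Operator Regularity).** The map $\widetilde{\mathcal T}(x,\cdot)$ is Lipschitz, uniformly in $x$. There is a point $\theta^*$ for which $h(x):=\widetilde{\mathcal T}(x,\theta^*)-\theta^*$ is bounded. There is a bounded function $g$ with $P_\theta(h+g)=g$ for every $\theta$.

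Thus $D_t:=h(x_t)+g(x_t)-g(x_{t-1})$ is a martingale difference, however the kernels are switched. For Q-learning, $g=0$.

**Assumption 2 (Polyhedral Switching).** Finitely many hyperplanes through $0$ divide $\mathbb R^d$ into open cells $\mathcal K_j$. For $\theta$ near $\theta^*$ with $\theta-\theta^*\in\mathcal K_j$, the kernel $P_\theta$ equals a uniformly ergodic kernel $P_j$ with stationary law $\mu_j$. The operator $\mathbb E_{x\sim\mu_j}\widetilde{\mathcal T}(x,\cdot)$ has a one-sided directional derivative $H_j(y)$ at $\theta^*$ in every direction $y$.

A *controlled path* is a process with an arbitrary initial law and $x_{k+1}\sim P_{\vartheta_k}(x_k,\cdot)$, where $\vartheta_k$ is any measurable function of $x_0,\dots,x_k$.

**Assumption 3 (Contraction and Nondegeneracy).** There are an integer $N$, a norm $\|\cdot\|_c$, and constants $\gamma<1$, $c_0>0$ such that, along every controlled path,

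1. $\theta\mapsto N^{-1}\sum_{k=1}^N\mathbb E\,\widetilde{\mathcal T}(x_k,\theta)$ is a $\gamma$-contraction in $\|\cdot\|_c$;
2. $\sum_{k=1}^N\mathbb E[D_kD_k^\top]\succeq c_0I$.

## 3 Steady-State Convergence under Switching

Let $\Sigma_j$ be the covariance of $D_1$ for the stationary $P_j$-chain. Assumption 3 gives $\Sigma_j\succ0$. For $y\in\mathcal K_j$, set
$$
b(y):=H_j(y)-y+\mathbb E_{\mu_j}[u],\qquad \Sigma(y):=\Sigma_j.
$$
On each face between cells, use the values from one adjacent cell. Consider
$$
\mathrm dY=b(Y)\,\mathrm dt+\Sigma(Y)^{1/2}\,\mathrm dW, \tag{3}
$$
and write $Y_t^{(\alpha)}:=(\theta_t-\theta^*)/\sqrt\alpha$.

**Theorem 1 (Steady-State Convergence under Switching).** Under Assumptions 1–3, equation (3) has a unique weak solution from each starting point. It has a unique invariant law $\mathcal L(Y_\infty)$, which gives no mass to any hyperplane. There is a constant $C$ such that, with $t_\alpha:=C\alpha^{-1}\log(1/\alpha)$, for every fixed $(\theta_0,x_0)$,
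$$
\lim_{\alpha\downarrow0}\ \sup_{t\ge t_\alpha}\mathcal W_2\big(\mathcal L(Y_t^{(\alpha)}),\mathcal L(Y_\infty)\big)=0.
$$
The scaled $\theta$-marginals of any stationary laws of (2) converge to the same limit in $\mathcal W_2$.

**Comparison with Prior Work.** With a single kernel and a positive-definite long-run covariance, Assumptions 1–3 follow from the Markovian assumptions of [1, Theorem 2]. The new feature is that $\Sigma(y)$ jumps on the scale of the fluctuations. Two nearby iterates may now see different data, so the synchronous couplings of [1, 2] do not apply. We also do not assume that (2) converges to a stationary law at fixed $\alpha$. The proof is in Appendix A.

## 4 Applications to $\varepsilon$-Greedy Q-Learning

### 4.1 Model Setup

Consider a finite Markov decision process (MDP) with $n=|\mathcal S|$ states, action set $\mathcal A$, transition kernel $\mathsf P$, bounded random rewards, and discount factor $\rho\in(0,1)$. Let $q^*$ and $V^*$ be its optimal value functions, and let $\mathcal A^*(s)$ be the set of optimal actions at $s$. Let $\Pi^*$ be the set of deterministic optimal policies. For $i=(s,a)$, write
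$$
\mathsf P_if:=\sum_{s'}\mathsf P(s'\mid s,a)f(s'),\qquad
\sigma_i^2:=\operatorname{Var}\big(R+\rho V^*(S')\mid s,a\big).
$$

At time $t$, the action $A_t$ is uniform with probability $\varepsilon\in(0,1]$. Otherwise it maximizes $q_t(S_t,\cdot)$, with any fixed tie-breaking rule. The update is
$$
q_{t+1}=q_t+\alpha\,e_{S_t,A_t}\Big(R_t+\sqrt\alpha\,u(S_t,A_t)+\rho\max_aq_t(S_{t+1},a)-q_t(S_t,A_t)\Big). \tag{4}
$$
This is ordinary Q-learning in the MDP whose rewards are shifted by $\sqrt\alpha\,u$. The symbols $q^*,V^*,\Pi^*$ always refer to the unshifted MDP.

**Assumption 4 (Ergodicity and Nondegenerate Noise).** The uniformly random policy induces an irreducible and aperiodic chain on $\mathcal S$, and $\sigma_i>0$ for every $i$.

These are the ergodicity and covariance conditions of [1, Corollary 5].

### 4.2 The Steady-State Limit

For $y\in\mathbb R^{\mathcal S\times\mathcal A}$, let $v_y(s):=\max_{a\in\mathcal A^*(s)}y(s,a)$, and let $\pi_y\in\Pi^*$ attain these maxima. Let $\nu^\pi$ be the stationary state–action law of the policy that follows $\pi$ with probability $1-\varepsilon$ and otherwise acts uniformly.

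**Corollary 1 (SSC for $\varepsilon$-Greedy Q-Learning).** Under Assumption 4, Theorem 1 applies to $(q_t-q^*)/\sqrt\alpha$. The limiting diffusion is
$$
\mathrm dY_i=\nu_i^{\pi_Y}\big(u_i+\rho\,\mathsf P_iv_Y-Y_i\big)\,\mathrm dt+\sqrt{\nu_i^{\pi_Y}}\;\sigma_i\,\mathrm dW_i,\qquad i\in\mathcal S\times\mathcal A. \tag{5}
$$

*Proof.* Take $x_{t+1}=(S_t,A_t,R_t,S_{t+1})$. The Bellman equation gives Assumption 1 with $g=0$. Near $q^*$, the greedy policy is determined by the order of the entries in each $\mathcal A^*(s)$. This gives Assumption 2, with $H_j(y)-y=\operatorname{diag}(\nu^\pi)(\rho\mathsf Pv_y-y)$ and $\Sigma_j=\operatorname{diag}(\nu_i^\pi\sigma_i^2)$.

Every action has probability at least $\varepsilon/|\mathcal A|$. Along any controlled path, the expected visit frequencies $\hat\nu_i$ over $n$ steps are therefore bounded below. The averaged operator is $q+\operatorname{diag}(\hat\nu)(\mathcal Bq-q)$, where $\mathcal B$ is the Bellman optimality operator. This gives Assumption 3 in the supremum norm. ∎

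### 4.3 Reversal of the $\sqrt\alpha$-Bias

Let $u=0$. By Corollary 1, the long-run bias is $\sqrt\alpha\,\mathbb E[Y_\infty]+o(\sqrt\alpha)$. When $\varepsilon=1$, the rates in (5) are constant. Then $\bar y:=\mathbb E[Y_\infty]$ satisfies $\bar y=\rho\mathsf P\,\mathbb E[v_{Y_\infty}]\ge\rho\mathsf Pv_{\bar y}$, so $\bar y\ge0$. Greedy sampling changes the sign.

**Assumption 5 (Ergodic Ties).** Some state has more than one optimal action. Every $\pi\in\Pi^*$ induces an irreducible chain $\mathsf P_\pi$, whose stationary law we denote by $d_\pi$.

**Theorem 2 (Underestimation).** Fix an MDP satisfying Assumptions 4 and 5, and let $u=0$. As $\varepsilon\downarrow0$, $\mathbb E[v_{Y_\infty}(s)]\to0$ for every $s$. If $|\mathcal A^*(s)|>1$, then for all small $\varepsilon$,
$$
-C\sqrt{\log(1/\varepsilon)}\le\sum_{a\in\mathcal A^*(s)}\mathbb E[Y_\infty(s,a)]\le-c\sqrt{\log(1/\varepsilon)}.
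$$

The proof is in Appendix C.

**The Critical Exploration Rate.** Suppose that all actions tie and do not affect the transitions, as in the tied experiment of [1]. Average $\mathbb E[v_{Y_\infty}(s)]$ and $|\mathcal A|^{-1}\sum_a\mathbb E[Y_\infty(s,a)]$ over the stationary state law, and call the results $m_V$ and $m_Q$. The drifts in (5) have mean zero, and summing them gives
$$
\rho\,m_V=(1-\varepsilon)m_V+\varepsilon m_Q.
$$
Since $m_V>m_Q$, it follows that $m_V>0$ and that $m_Q$ has the sign of $\varepsilon-(1-\rho)$. This suggests measuring exploration in units of $1-\rho$, as we do next.

## 5 Policy Selection at Long Horizons

Set
$$
\beta:=1-\rho,\qquad \varepsilon=\kappa\beta,\qquad \Lambda:=\log(1/\kappa),\qquad u=\sqrt{\beta\Lambda}\;w,\qquad \varsigma:=\sqrt{\alpha\Lambda/\beta}. \tag{6}
$$
The vector $w$ measures the departure from exact ties. For $\pi\in\Pi^*$, define
$$
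\bar w_\pi:=\sum_sd_\pi(s)\,w_{s,\pi(s)},\qquad
\sigma_\pi^2:=\sum_sd_\pi(s)\,\sigma_{s,\pi(s)}^2,\qquad
\ell(\pi):=\bar w_\pi-\frac{\sigma_\pi}{\sqrt n},
$$
and let $\ell^*:=\max_{\pi\in\Pi^*}\ell(\pi)$.

In the shifted MDP, the value of $\pi$ is $V^*+\varsigma(\bar w_\pi+O(\beta))$. The variance of its unshifted return, averaged over starting states with weights $d_\pi$, is $\sigma_\pi^2/(1-\rho^2)$. Hence $V^*+\varsigma\ell(\pi)$ is the criterion (1), to leading order as $\rho\uparrow1$.

**Theorem 3 (Lower-Confidence-Bound Selection).** Fix $\mathsf P$ and sets $\mathcal A^*(s)$ as in Assumptions 4 and 5, and fix $K\ge1$ and $\delta>0$. There is $\kappa_0>0$ such that, for each $\kappa\in(0,\kappa_0)$, there is $\beta_0>0$ with the following property.

Take any MDP with this kernel and these optimal actions, with $\beta<\beta_0$ and $K^{-1}\le\sigma_i\le K$. Run (4) with the parameters (6), where $\|w\|_\infty\le K$. For all sufficiently small $\alpha$ and every $t\ge t_\alpha$, with probability at least $1-\delta$, the greedy policy $\hat\pi$ of $q_t$ is unique, belongs to $\Pi^*$, and satisfies:

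1. $\ell(\hat\pi)\ge\ell^*-\delta$;
2. $|q_t(s,\hat\pi(s))-V^*(s)-\varsigma\,\bar w_{\hat\pi}|\le\delta\varsigma$ for every $s$;
3. $|q_t(s,a)-V^*(s)-\varsigma\,\ell^*|\le\delta\varsigma$ for every $s$ and every $a\in\mathcal A^*(s)\setminus\{\hat\pi(s)\}$.

Under exact ties, $w=0$, and Q-learning selects an optimal policy of minimum variance. Under near ties, it can select a strictly suboptimal policy with probability close to one. Part 3 says that the entries of the competing actions all take the same value on this scale, whatever their own means and variances.

**Comparison with Prior Work.** The risk-aversion results of [9–13] concern choices with no effect on future states. Here actions change the state distribution, and the entries bootstrap from one another. Theorem 3 also gives the exact price of risk, including its dependence on the stepsize, exploration rate, horizon, and number of states.

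The proof has two steps. Put $X:=\sqrt\beta\,Y_\infty$ and $\mathcal I:=\{(s,a):a\in\mathcal A^*(s)\}$. We call the entries $(s,\pi_X(s))$ *leaders* and the other entries of $\mathcal I$ *idle*. An event holds *with high probability* if its failure probability tends to zero when we first take $\limsup_{\beta\downarrow0}$ and then let $\kappa\downarrow0$, uniformly in the admissible $\sigma$ and $w$.

### 5.1 Step 1: Idle Entries Lie below the Current Confidence Bound

**Proposition 1.** For every $\delta>0$, with high probability, all leaders of $X$ are within $\delta\sqrt\Lambda$ of $\bar w_{\pi_X}\sqrt\Lambda$, and all idle entries are less than $(\ell(\pi_X)+\delta)\sqrt\Lambda$.

Stationarity forces changes of policy to be rare. Between changes, the leaders move together like a scalar Ornstein–Uhlenbeck process, and the idle entries must lie below its minimum. Appendix C gives the proof.

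### 5.2 Step 2: No Entry Lies below the Best Confidence Bound

**Proposition 2.** For every $\delta>0$, with high probability, $\min_{i\in\mathcal I}X_i>(\ell^*-2\delta)\sqrt\Lambda$.

Exploration pulls the smallest entry upward. It can be pushed back down only when the whole table is nearly flat. From a flat table below level $\ell^*\sqrt\Lambda$, the best policy has a chance to take over for a very long time. This makes such tables too rare to balance the upward pull. Appendix D gives the proof.

*Proof of Theorem 3.* By the two propositions, with high probability every idle entry lies strictly between $(\ell^*-2\delta)\sqrt\Lambda$ and $(\ell(\pi_X)+\delta)\sqrt\Lambda$. There is at least one idle entry, so $\ell(\pi_X)>\ell^*-3\delta$. After rescaling $\delta$, this gives the three conclusions for $Y_\infty$, with strict inequalities. Off the tie hyperplanes, these inequalities define an open set. Corollary 1 and the portmanteau theorem transfer them to $q_t$. Since $q_t-q^*\to0$ in probability, the greedy actions lie in $\mathcal A^*(s)$ with probability tending to one. ∎

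## 6 Conclusion

SSC survives discontinuous feedback from the iterates to the data, but the limit changes. For Q-learning, greedy sampling reverses the maximization bias and selects policies by a lower confidence bound.

Our results require nondegenerate noise and give no rate in $\alpha$. Theorem 3 takes its limits in a fixed order: first $\alpha$, then $1-\rho$, then $\varepsilon/(1-\rho)$. Policy selection at a fixed discount factor remains open, as does SSC without the common function $g$ of Assumption 1.

# Appendices

## A Proof of Theorem 1

### A.1 Moment Bounds

We drop the superscript $(\alpha)$. Set $\tilde Y_t:=Y_t+\sqrt\alpha\,g(x_t)$ and
$$
b_\alpha(x,y):=\frac{\widetilde{\mathcal T}(x,\theta^*+\sqrt\alpha y)-\widetilde{\mathcal T}(x,\theta^*)}{\sqrt\alpha}-y+u(x).
$$
These functions are uniformly Lipschitz in $y$ and uniformly bounded at $y=0$. Moreover,
$$
\tilde Y_{t+1}=\tilde Y_t+\sqrt\alpha\,D_{t+1}+\alpha\,b_\alpha(x_{t+1},Y_t). \tag{A.1}
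$$
Let $M$ be the Moreau envelope of $\frac12\|\cdot\|_c^2$ with a small parameter ([18]; see also [1, Lemma A.1]). It has a Lipschitz gradient, satisfies $M(y)\asymp\|y\|^2$, and obeys
$$
\langle\nabla M(y),z-y\rangle\le-cM(y)\qquad\text{whenever }\|z\|_c\le\gamma\|y\|_c. \tag{A.2}
$$

Condition on the history $\mathcal F_t$, and write $y=\tilde Y_t$ and $\xi=\tilde Y_{t+N}-y$. During the next $N$ steps, both $Y$ and $\tilde Y$ stay within $C(\sqrt\alpha+\alpha\|y\|)$ of $y$. The data form a controlled path, so Assumption 3 gives
$$
\mathbb E[\xi\mid\mathcal F_t]=\alpha N(z-y)+O(\alpha+\alpha^2\|y\|),\qquad \|z\|_c\le\gamma\|y\|_c.
$$
The first-order Taylor remainder of $M^2$ is at most $C(\|y\|^2\|\xi\|^2+\|\xi\|^4)$. By (A.2) and Young's inequality, for small $\alpha$,
$$
\mathbb E[M(\tilde Y_{t+N})^2\mid\mathcal F_t]\le(1-c\alpha)M(\tilde Y_t)^2+C\alpha.
$$
Hence $\mathbb E\|Y_t\|^4\le C$ for $t\ge t_\alpha/2$, if the constant in $t_\alpha$ is large. Iterating the inequality and truncating gives the same bound under any stationary law.

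### A.2 The Limiting Diffusion

We use three published results.

* **Bass–Pardoux [15].** Suppose that $\mathbb R^d$ is partitioned into finitely many polyhedra, the covariance is constant and positive definite on each, and the drift is bounded and measurable. Then the martingale problem is well posed.
* **Krylov–Safonov [19].** Consider a diffusion with locally bounded measurable coefficients and uniformly positive-definite covariance. Let $B_r$ be the ball of radius $r$ about $0$. For each $r$ there is $c_r>0$ such that, from every point of $B_r$, the path $(t,Y(t))$ hits any compact subset of $[1,2]\times B_1$ of relative measure at least $1/3$ with probability at least $c_r$.
* **Harris' theorem [20, Theorem 1.5].** Let a Markov semigroup satisfy $\mathcal P_tM\le Ce^{-ct}M+C$. Suppose that, on each sublevel set of $M$, the laws $\mathcal P_3(y,\cdot)$ have pairwise total variation distance bounded away from one. Then there is a unique invariant law, and $\mathcal P_t(y,\cdot)$ is within $Ce^{-ct}(1+M(y))$ of it in total variation.

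The drift of (3) grows at most linearly. The first result and localization [21, Chapter 10] therefore give well-posedness and the strong Markov property. By the occupation-time formula, a continuous semimartingale with $\mathrm d\langle Y\rangle\succeq cI\,\mathrm dt$ spends no time on any hyperplane.

Assumption 3 gives $\|H_j(y)\|_c\le\gamma\|y\|_c$. Thus (A.2) and Itô's formula, applied to mollifications of $M$, give $\mathcal P_tM\le e^{-ct}M+C$.

For a Borel set $E$, one of $\mathcal P_{3-t}(y,E)$ and $\mathcal P_{3-t}(y,E^c)$ is at least $1/2$ on at least half of $[1,2]\times B_1$. By the hitting estimate, either $\mathcal P_3(\cdot,E)\ge c_r/2$ throughout $B_r$, or $\mathcal P_3(\cdot,E^c)\ge c_r/2$ throughout $B_r$. The pairwise total variation distances on $B_r$ are thus at most $1-c_r/2$, and Harris' theorem applies.

### A.3 Identification of the Limit

Take a sequence $\alpha\to0$ and times $t(\alpha)\ge t_\alpha$. Fix $T>0$, and shift the time origin to $t(\alpha)-\lfloor T/\alpha\rfloor$. On $[0,T]$, consider $Y_{\lfloor r/\alpha\rfloor}$ and
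$$
A^\alpha(r)=\alpha\sum_{k\le r/\alpha}b_\alpha(x_k,Y_{k-1}),\qquad
Z^\alpha(r)=\sqrt\alpha\sum_{k\le r/\alpha}D_k,\qquad
Q^\alpha(r)=\alpha\sum_{k\le r/\alpha}D_kD_k^\top.
$$
The fourth-moment bound and Burkholder's inequality show that these processes are tight, with continuous limits.

In any joint limit, $Y=Y(0)+A+Z$, and $Z$ is a martingale with bracket $Q$. The process $Q$ is Lipschitz, and $\|\mathrm dA\|\le C(1+\|Y\|)\,\mathrm dr$. Assumption 3 and the martingale law of large numbers, applied to blocks of length $N$, give $\mathrm dQ\succeq(c_0/N)I\,\mathrm dr$. So $Y$ spends no time on the switching hyperplanes.

Let $\varphi$ be continuous with compact support in $\mathcal K_j$, and split time into blocks of fixed length $m$. For small $\alpha$, a block starting in the support of $\varphi$ stays in $\mathcal K_j$ and moves by $O(m\sqrt\alpha)$. Its data therefore follow $P_j$. By uniform ergodicity, its averages of $b_\alpha(\cdot,y)$ and $DD^\top$ are within $O(m^{-1/2})$ of their stationary means in $L^1$. Also, $\mathbb E_{\mu_j}b_\alpha(\cdot,y)\to b(y)$ locally uniformly on $\mathcal K_j$, since these functions are uniformly Lipschitz. Letting $\alpha\to0$ and then $m\to\infty$ gives
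$$
\varphi(Y)\,\mathrm dA=\varphi(Y)\,b(Y)\,\mathrm dr,\qquad \varphi(Y)\,\mathrm dQ=\varphi(Y)\,\Sigma_j\,\mathrm dr.
$$
As $\varphi$ and $j$ are arbitrary, $Y$ solves (3).

Every weak limit of $\mathcal L(Y_{t(\alpha)})$ is thus the time-$T$ law of a solution with $\mathbb E\|Y(0)\|^2\le C$. It is within $Ce^{-cT}$ of $\mathcal L(Y_\infty)$ in total variation. Since $T$ is arbitrary, the two laws agree. The fourth-moment bound upgrades the convergence to $\mathcal W_2$. The same argument applies to stationary laws. ∎

## B Preliminaries for the Q-Learning Diffusion

We use the parametrization (6) in two regimes:

* **Regime I** (Theorem 2): $w=0$, $\beta$ is fixed, and $\kappa\downarrow0$. Constants may depend on $\beta$.
* **Regime II** (Theorem 3): first $\beta\downarrow0$, then $\kappa\downarrow0$. Constants do not depend on $\beta$ or $\kappa$. We always take $\beta$ small given $\kappa$; in particular, $\|u\|_\infty\le K$.

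Let $Y(t)$ be the stationary solution of (5), let $\mathcal G$ be its generator, and abbreviate $\nu=\nu^{\pi_Y}$. Norms are supremum norms. By irreducibility, for small $\varepsilon$,
$$
\nu^\pi_{s,\pi(s)}=d_\pi(s)+O(\varepsilon)\ge c,\qquad
\nu_i^\pi\ge c\varepsilon\ \text{ for all }i,\qquad
\sum_s\sum_{a\ne\pi(s)}\nu^\pi_{s,a}\le\varepsilon. \tag{B.1}
$$
Since $\nu$ is a stationary law,
$$
\sum_i\nu_i\,\mathsf P_if=\sum_{s,a}\nu_{s,a}f(s)\qquad\text{for all }f:\mathcal S\to\mathbb R. \tag{B.2}
$$
The *slow process* $X(t):=\sqrt\beta\,Y(t/\beta)$ satisfies, with a rescaled Brownian motion,
$$
\mathrm dX_i=\nu_i\Big(\sqrt\Lambda\,w_i-X_i+\frac\rho\beta(\mathsf P_iv_X-X_i)\Big)\mathrm dt+\sqrt{\nu_i}\,\sigma_i\,\mathrm dW_i. \tag{B.3}
$$

### B.1 Moments

**Lemma B.1.** For small $\kappa$, uniformly in $\beta$, we have $\mathbb E\,e^{c\|X\|^2}\le\kappa^{-C}$. If $w=0$, then also $\mathbb E\|v_X\|^2\le C$.

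*Proof.* For convex $\phi$, we have $\phi'(X_i)(\mathsf P_iv_X-X_i)\le\mathsf P_i\phi(v_X)-\phi(X_i)$. Sum with weights $\nu_i$ and use (B.2). The leader terms cancel, so the drift of $\sum_i\phi(X_i)$ is at most
$$
\sum_i\nu_i\Big[\phi'(X_i)(\sqrt\Lambda w_i-X_i)+\tfrac12\sigma_i^2\phi''(X_i)\Big]
+\frac\rho\beta\sum_s\sum_{a\ne\pi_X(s)}\nu_{s,a}\big[\phi(v_X(s))-\phi(X_{s,a})\big]. \tag{B.4}
$$
Take $\phi(x)=e^{x^2/(4K^2)}$, where $K$ bounds $\sigma$ and $w$. The first bracket is at most $-\phi(X_i)+e^{C\Lambda}$. The total coefficient of $\phi(X_i)$ is then at most $-c+\kappa$ for a leader. For any other entry it is $-\nu_i/\beta\le-c\kappa$. So the drift is at most $-c\kappa\sum_i\phi(X_i)+e^{C\Lambda}$, which proves the first claim.

For the second claim, take $\phi(x)=x^2$. The drift has mean zero, and (B.4) is at most $C-(2c-\kappa)\sum_sv_X(s)^2$. ∎

It follows that $\mathbb E\|X\|\le C\sqrt\Lambda$, and that $\mathbb P(\|X\|>R_0\sqrt\Lambda)\le\kappa$ for a constant $R_0$. Also, $\mathbb E[\mathcal Gf(Y)]=0$ whenever $f$ and its first two derivatives grow at most exponentially.

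Entries outside $\mathcal I$ do not affect those in $\mathcal I$. From now on we keep only the coordinates in $\mathcal I$.

### B.2 The Leaders Move Together

Let $\operatorname{sp}(y):=\max_sv_y(s)-\min_sv_y(s)$. By (B.1), every drift coordinate in (5) is
$$
O\big(1+\operatorname{sp}(y)+\beta\|y\|\big). \tag{B.5}
$$

**Lemma B.2.** In Regime II, there is a smooth function $\Phi$, with bounded first and second derivatives, such that
$$
c\operatorname{sp}-C\le\Phi\le C\operatorname{sp}+C,\qquad \mathcal G\Phi\le-c\operatorname{sp}+C(1+\beta\|y\|).
$$
For each $\lambda>0$, $\limsup_{\beta\downarrow0}\mathbb E\,e^{\lambda\operatorname{sp}(Y)}\le C_\lambda$. For fixed $\kappa$ and $T'$, $\sup_{t\le T'}\operatorname{sp}(X(t))\to0$ in probability as $\beta\downarrow0$.

*Proof.* Let $\tilde v(s):=\log\sum_{a\in\mathcal A^*(s)}e^{y(s,a)}$, which is within a constant of $v_y(s)$. Writing $\pi=\pi_y$,
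$$
\mathcal G\tilde v(s)=r_s(\mathsf P_\pi\tilde v-\tilde v)(s)+O(1+\beta\|y\|),\qquad r_s\in[c,1].
$$
For $z\in\mathbb R^n$ with ordered coordinates $z_{(1)}>\dots>z_{(n)}$, put $\psi(z)=\sum_k\eta^kz_{(k)}$, where $0<\eta\le1/2$. Expand $\sum_s\partial_s\psi(z)\,r_s(\mathsf P_\pi z-z)(s)$ in the gaps $z_{(k)}-z_{(k+1)}$.

By irreducibility, some state among the top $k$ has a transition to a lower state. It contributes at most $-c\eta^k$ to the coefficient of the $k$th gap. Transitions in the opposite direction contribute at most $2\eta^{k+1}$. For a small constant $\eta$, the whole expression is therefore at most $-c(\max z-\min z)$. The same holds for $z\mapsto\psi(-z)$.

The function $\psi(z)+\psi(-z)$ is Lipschitz and comparable to $\max z-\min z$. Convolve it with a smooth, compactly supported density, and evaluate the result at $\tilde v$ to define $\Phi$. The convolution changes the preceding bounds only by additive constants. This proves the first assertion.

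Consequently,
$$
\mathcal Ge^{\lambda\Phi}\le-e^{\lambda\Phi}+C_\lambda e^{C_\lambda\beta\|y\|}. \tag{B.6}
$$
Since $\beta\|Y\|=\sqrt\beta\|X\|$, Lemma B.1 gives the exponential moment bound. Then (B.5) gives $\mathbb E\sup_{t\le1}\operatorname{sp}(Y(t))^4\le C$. A union bound over $\lceil T'/\beta\rceil$ unit intervals proves the last assertion. ∎

### B.3 Dynamics under a Frozen Policy

For $\pi\in\Pi^*$, let $X^\pi$ solve the linear equation obtained from (B.3) by keeping the entries of $\pi$ as leaders. If $\pi_{X(0)}=\pi$, then $X=X^\pi$ until a leader first meets an idle entry of its own state.

Let $O$ be the scalar Ornstein–Uhlenbeck process, started at the average of the leaders, with
$$
\mathrm dO=\frac{\sqrt\Lambda\,\bar w_\pi-O}{n}\,\mathrm dt+\frac1n\sum_s\sqrt{d_\pi(s)}\,\sigma_{s,\pi(s)}\,\mathrm dW_{s,\pi(s)}.
$$
Thus
$$
O(t)=O(0)+(1-e^{-t/n})\big(\sqrt\Lambda\,\bar w_\pi-O(0)\big)+G(t), \tag{B.7}
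$$
where $G$ is centered, starts at zero, and has limiting variance $\sigma_\pi^2/(2n)$. The classical asymptotics for Gaussian maxima [22] give
$$
\frac{\max_{t\le T'}\pm G(t)}{\sqrt{\log T'}}\longrightarrow\frac{\sigma_\pi}{\sqrt n}\quad\text{in probability as }T'\to\infty. \tag{B.8}
$$
The same holds for the maximum over $[T'/2,T']$.

**Lemma B.3.** Fix $\kappa$ and $T'$, and let $\beta\downarrow0$. The following hold in probability, uniformly on $[0,T']$ and over bounded sets of starting points. Each leader of $X^\pi$ is within $\operatorname{sp}(X(0))+o(1)$ of $O$. Each idle entry is within $o(1)$ of the solution of $\dot x=\kappa_i(O-x)$, $x(0)=X_i(0)$, where $\kappa_i:=\nu_i^\pi/\beta\le\kappa$.

*Proof.* Write the vector of leaders as $m\mathbf 1+z$, with $\mathbf 1^\top z=0$. By (B.1), its drift is
$$
\beta^{-1}A_0z+\operatorname{diag}(d_\pi)(\sqrt\Lambda\,w_\pi-m\mathbf 1)+O\big(\|z\|+\varepsilon|m|+\varepsilon\sqrt\Lambda\big), \tag{B.9}
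$$
where $A_0:=\operatorname{diag}(d_\pi)(\mathsf P_\pi-I)$ and $w_\pi:=(w_{s,\pi(s)})_s$. The matrix $A_0$ generates an irreducible continuous-time chain with uniform stationary law. So $e^{tA_0}$ is stochastic and decays exponentially on $\mathbf 1^\perp$.

Stop the process on leaving a large bounded set. Variation of constants gives $z(t)=e^{tA_0/\beta}z(0)+o(1)$ uniformly. Indeed, the remaining drift contributes $O(\beta)$. The noise contributes $\sqrt\beta$ times a stable Ornstein–Uhlenbeck process run for time $T'/\beta$. The term $e^{tA_0/\beta}z(0)$ has norm at most $\operatorname{sp}(X(0))$ and time integral $O(\beta)$.

Now average (B.9) over the states and use $\mathbf 1^\top A_0=0$. Gronwall's inequality gives $m-O\to0$. An idle entry has drift $\kappa_i(m-X_i+O(\|z\|))+o(1)$ and variance rate $O(\varepsilon)$, which gives the last claim. The limiting processes are tight, so the stopping can be removed. ∎

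### B.4 Changes of Policy Are Rare

Let $X_{s}^{(k)}$ be the $k$th largest entry at state $s$. Let $\tau$ be the first time at which $X_s^{(1)}=X_s^{(2)}$ for some $s$. Put $T:=\kappa^{-1}\Lambda^{-6}$.

**Lemma B.4.** In either regime, with probability tending to one, $\tau>T$ and
$$
\sup_{t\le2T}\big|X_s^{(k)}(t)-X_s^{(k)}(0)\big|\le\Lambda^{-2}\qquad\text{for all }s\text{ and }k\ge2. \tag{B.10}
$$

*Proof.* For $k\ge2$, the sum $\sum_{j\ge k}X_s^{(j)}$ is a concave, piecewise linear function of $X$. Its gradient involves only idle entries. Itô's formula for its mollifications shows that its increment equals $I(t)-L(t)$. Here $L$ is nondecreasing, and $I$ is the integral of that gradient against $\mathrm dX$.

An idle entry has drift $O(\kappa(\sqrt\Lambda+\|X\|))$ and variance rate $O(\kappa)$. Hence
$$
\mathbb E\sup_{t\le2T}|I(t)|\le C\kappa\sqrt\Lambda\,T+C\sqrt{\kappa T}\le C\Lambda^{-3}.
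$$
By stationarity, $\mathbb E L(2T)=\mathbb E I(2T)\le C\Lambda^{-3}$. Taking differences in $k$ and applying Markov's inequality proves (B.10).

Let $E$ be the event on which (B.10) holds,
$$
\int_0^{2T}\|X\|\mathbf 1\{\|X\|>\Lambda\}\,\mathrm dt\le\Lambda^{-2},
$$
and, in Regime II, $\sup_{t\le2T}\operatorname{sp}(X(t))\le\Lambda^{-2}$. Lemmas B.1 and B.2 give $\mathbb P(E)\to1$.

Let $s$ be a state at which a tie occurs at time $\tau$. Let $\Xi$ be the sum of the entries at $s$ in Regime I, and the sum of all entries in Regime II. Its drift is $O(\sqrt\Lambda+\|X\|)$; in Regime II this follows from (B.1) and (B.2). Its variance rate lies in $[c,C]$, since it includes a leader.

Let $Z$ be the martingale part of the increment of $\Xi$ over $[\tau,\tau+\Lambda^{-3}]$. Given the past at $\tau$, it has mean zero, second moment at least $c\Lambda^{-3}$, and fourth moment at most $C\Lambda^{-6}$. So $Z\le-c\Lambda^{-3/2}$ with conditional probability at least $c$.

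On $E\cap\{\tau\le T\}$, however, the leader at $s$ cannot fall by more than $2\Lambda^{-2}$, because it starts at $X_s^{(2)}$ and stays above it. In Regime II, the other leaders cannot fall by more than $4\Lambda^{-2}$. Thus $\Xi$ falls by at most $C\Lambda^{-2}$. Its drift also contributes $O(\Lambda^{-2})$, so $Z\ge-C\Lambda^{-2}$. For large $\Lambda$ the two bounds on $Z$ are incompatible. Therefore $c\,\mathbb P(\tau\le T)\le\mathbb P(E^c)\to0$. ∎

## C Proofs of Theorem 2 and Proposition 1

### C.1 Proof of Theorem 2

Work in Regime I. Condition on $X(0)$ and put $\pi=\pi_{X(0)}$. The leaders of $X^\pi$ form the process
$$
z(t)=e^{tA}v_{X(0)}+\tilde G(t),\qquad A=\beta^{-1}\operatorname{diag}(\nu^\pi_{s,\pi(s)})(\rho\mathsf P_\pi-I).
$$
Here $\|e^{tA}\|\le e^{-ct}$, and $\tilde G$ is centered Gaussian with bounded variance. On $\{\tau>T\}$, we have $v_{X(T)}=z(T)$. Stationarity, the second bound of Lemma B.1, and Lemma B.4 give
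$$
\|\mathbb E\,v_X\|\le Ce^{-cT}+C\,\mathbb P(\tau\le T)^{1/2}\to0.
$$

For distinct positive integers $k,l$, we have $\mathbb E(\tilde G_s(k)-\tilde G_s(l))^2\ge c$, because of the noise in the last unit of time. Sudakov's minoration and Gaussian concentration give $\min_{k\le T}\tilde G_s(k)\le-c\sqrt{\log T}$ with probability tending to one.

At a tied state, $X_s^{(2)}(t)\le z_s(t)$ before $\tau$. Since $\log T\sim\Lambda$, Lemma B.4 gives $X_s^{(2)}(0)\le-c\sqrt\Lambda$ with probability tending to one. For $k\ge2$, we have $X_s^{(k)}\le X_s^{(2)}\le v_X(s)$ and $\mathbb E|v_X(s)|\le C$. Hence $\mathbb E X_s^{(k)}\le-c\sqrt\Lambda$ for small $\kappa$. Summing over $k$ gives the upper bound. The lower bound follows from $\mathbb E\|X\|\le C\sqrt\Lambda$. ∎

### C.2 Proof of Proposition 1

With high probability, $\|X(0)\|\le R_0\sqrt\Lambda$, $\operatorname{sp}(X(0))\le1$, and the conclusions of Lemma B.4 hold. By Lemma B.3, with $\pi=\pi_{X(0)}$, all leaders then stay within $2$ of $O$ on $[0,T]$.

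By (B.7) and (B.8), in probability as $\kappa\downarrow0$,
$$
\frac{O(T)}{\sqrt\Lambda}-\bar w_\pi\to0,\qquad
\frac{\min_{T/2\le t\le T}O(t)}{\sqrt\Lambda}-\ell(\pi)\to0.
$$
At the time of this minimum, each idle entry lies below its leader. By (B.10), the same upper bound holds at time $T$, up to $2\Lambda^{-2}$. This proves both claims for $X(T)$, which has the stationary law. ∎

## D Proof of Proposition 2

Work in Regime II. Define
$$
U(y):=\min_{i\in\mathcal I}y_i,\qquad \Delta(y):=\max_{i\in\mathcal I}y_i-U(y).
$$
Let $J_0:=[-R_0\sqrt\Lambda,(\ell^*-2\delta)\sqrt\Lambda]$, and let $J_r$ be its $r$-neighborhood. By Lemma B.1, it suffices to show that $U(X)\notin J_0$ with high probability. The set of *low, flat tables* is
$$
\mathcal H:=\{y:\ \Delta(y)\le1,\ \sqrt\beta\,U(y)\in J_3\}.
$$

### D.1 Steering the Table

The noise of an idle entry vanishes with $\varepsilon$, so the usual support theorem does not give uniform bounds. We instead steer each entry at the rate at which it is updated.

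**Lemma D.1.** For each $B\ge1$ there is $p(B)\in(0,1)$, independent of $\beta$ and $\kappa$, with the following property. Let $Y(0)=y$ satisfy $\beta\|y\|\le1$, $\Delta(y)\le\beta^{-1/2}$, and $\operatorname{sp}(y)\le B$. Let $y^\circ$ be a target with $\|y-y^\circ\|\le B$, and put $e_i(t):=|Y_i(t)-y_i^\circ|$. With probability at least $p(B)$:

1. $e_i(t')\le e_i(t)+1/8$ for all $i$ and all $t\le t'\le1$;
2. at some time $t_0\le1$, every current leader has $e_i(t_0)\le1/8$.

*Proof.* Fix a large constant $\lambda$. By Girsanov's theorem, change the drift of $Y_i$ to $-\lambda\nu_i\operatorname{sign}(Y_i-y_i^\circ)$ until time $1$, or until $\max_ie_i$ reaches $B+1$.

Before that time, $\nu_i(u_i+\rho\mathsf P_iv_Y-Y_i)^2\le CB^2$. For leaders this follows from the bound on $\operatorname{sp}$, and for idle entries from $\nu_i\le\beta$ and the bound on $\Delta$. The density of the new measure therefore has second moment at most $e^{C(\lambda+B)^2}$. By Cauchy–Schwarz, it suffices to obtain probability $1/2$ under the new measure.

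Let $\Theta_i(t):=\int_0^t\nu_i\,\mathrm dr$. The martingale part $Z_i$ of $Y_i$ is $\sigma_i$ times a Brownian motion run with clock $\Theta_i\le1$. By uniform continuity of Brownian paths, for large $\lambda$, with probability at least $1/2$,
$$
|Z_i(t')-Z_i(t)|\le\tfrac18+\tfrac\lambda2\big(\Theta_i(t')-\Theta_i(t)\big)\qquad\text{for all }i\text{ and }t\le t'\le1.
$$
Apply this from the last zero of $e_i$ in $[t,t']$, or from $t$ if there is none. We obtain
$$
e_i(t')\le\Big(e_i(t)-\tfrac\lambda2\big(\Theta_i(t')-\Theta_i(t)\big)\Big)^++\tfrac18.
$$
This rules out early stopping and proves part 1. It also shows that $e_i>1/8$ only while $\Theta_i<2B/\lambda$. A leader's clock runs at rate at least $c$. So the total time during which some leader has $e_i>1/8$ is at most $CB/\lambda<1$. This proves part 2. ∎

**Lemma D.2.** Let $p:=p(2)$. For $B\ge1$, small $\beta$, and integers $1\le k\le\beta^{-1/4}$,
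$$
\mathbb P\big(\operatorname{sp}(Y)\le B,\ \Delta(Y)\le k,\ \sqrt\beta\,U(Y)\in J_{5/2}\big)\le C_B\,p^{-2k}\,\mathbb P(Y\in\mathcal H).
$$

*Proof.* Apply Lemma D.1 with
$$
y_i^\circ=\min(y_i,\xi),\qquad \xi:=\max\{\min_sv_y(s)-1,\ U(y)\}.
$$
At time $t_0$, all entries are at most $\xi+1/8$. Each entry has therefore come within $1/8$ of its target by then, and so $\|Y(1)-y^\circ\|\le1/4$. Hence
$$
\operatorname{sp}(Y(1))\le\tfrac12,\qquad \Delta(Y(1))\le(\Delta(y)-1)^++\tfrac12,\qquad |U(Y(1))-U(y)|\le\tfrac14.
$$
After $2k$ such steps the process is in $\mathcal H$. The first step succeeds with probability at least $p(B+1)$, and each later step with probability at least $p$. Stationarity completes the proof. ∎

### D.2 Low, Flat Tables Are Rare

**Lemma D.3.** For small $\kappa$ and then small $\beta$, $\mathbb P(Y\in\mathcal H)\le C\kappa\Lambda^{1/4}\sqrt\beta$.

*Proof.* Put $T_*:=\kappa^{-1}\Lambda^{-1/4}$. We claim that, from every $y\in\mathcal H$,
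$$
\mathbb P_y\big(\Delta(Y(t))>1\text{ for all }t\in[1,T_*/\beta]\big)\ge c\sqrt\beta. \tag{D.1}
$$
Given the claim, consider the events that $Y(k)\in\mathcal H$ and $Y$ avoids $\mathcal H$ during $[k+1,k+T_*/\beta]$. For integers $0\le k\le T_*/\beta$ they are disjoint, and each has probability at least $c\sqrt\beta\,\mathbb P(Y\in\mathcal H)$. This proves the lemma.

We prove (D.1) in three stages, restarting the clock at each. Let $\pi$ maximize $\ell$, and put $y_0:=U(y)$ and $x_0:=\sqrt\beta\,y_0$. For small $\kappa$,
$$
(\sigma_\pi/\sqrt n+\delta)\sqrt\Lambda\le\sqrt\Lambda\,\bar w_\pi-x_0\le C\sqrt\Lambda. \tag{D.2}
$$

*Stage 1: $\pi$ takes the lead.* Let $\Gamma$ be a large constant, chosen below. Apply Lemma D.1 with target $y_0+\Gamma$ for the entries of $\pi$ and $y_0-1$ for the others. The entries of $\pi$ stay above $y_0-1/8$, so they must be the leaders at time $t_0$. With probability at least $p(\Gamma)$, at time $1$ they are within $1$ of $y_0+\Gamma$, and the other entries are within $4$ of $y_0$.

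*Stage 2: the lead grows to order $\beta^{-1/2}$.* Let $m$ be the average of the leaders of $Y$, and let $Z$ be its martingale part. Let $\tau_1$ be the first time at which one of the following occurs:

* (a) an idle entry comes within $1$ of its leader;
* (b) $Z=-\Gamma$;
* (c) $\max_i|Y_i-y_0|=\beta^{-1/2}$.

Until $\tau_1$, the greedy policy is $\pi$, and $Z$ is a Brownian motion with variance rate in $[c,C]$. By (B.9) and (D.2), the drift of $m$ is at least $\sqrt\beta(c\sqrt\Lambda-C)\ge0$. Thus
$$
0\le\Gamma+Z(t)\le m(t)-y_0+1\le2\beta^{-1/2}\qquad\text{for }t\le\tau_1. \tag{D.3}
$$
Brownian exit estimates give $\mathbb E\tau_1\le C\Gamma\beta^{-1/2}$ and $\mathbb P(\tau_1>t)\le C\Gamma/\sqrt t$. In particular, $\mathbb E\log(1+\tau_1)\le C\log\Gamma$.

Before $\tau_1$, (B.6) gives $\mathcal Ge^\Phi\le C$. Itô's formula then yields $\mathbb E[e^{\Phi(Y(\tau_1))}(1+\tau_1)^{-2}]\le C$. By Jensen's inequality, $\mathbb E\operatorname{sp}(Y(\tau_1))\le C\log\Gamma$.

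Each idle entry has drift $O(\kappa\sqrt\beta)$ and variance rate $O(\kappa\beta)$. Its expected displacement at $\tau_1$ is thus at most $C\kappa\Gamma+C\sqrt{\kappa\Gamma}$. For $\kappa$ small given $\Gamma$, we conclude that
$$
\Upsilon:=\operatorname{sp}(Y(\tau_1))+\max_{i\text{ idle}}|Y_i(\tau_1)-y_0|\qquad\text{satisfies}\qquad\mathbb E\Upsilon\le C\log\Gamma.
$$
In cases (a) and (b), $\Gamma+Z(\tau_1)\le2+\Upsilon$. Optional stopping and (D.3) give
$$
\Gamma\le2+\mathbb E\Upsilon+2\beta^{-1/2}\,\mathbb P(\text{case (c)}).
$$
By Markov's inequality, for a large enough constant $\Gamma$,
$$
\mathbb P\big(\text{case (c)},\ \Upsilon\le\beta^{-1/2}/10\big)\ge\sqrt\beta\,\Big(\frac{\Gamma-2-\mathbb E\Upsilon}{2}-10\,\mathbb E\Upsilon\Big)\ge\sqrt\beta.
$$
On this event, the exit in (c) is made by a leader, and it is upward by (D.3). In the units of $X$, the leaders now lie in $[x_0+0.9,x_0+1]$, and the idle entries lie in $[x_0-0.1,x_0+0.1]$.

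*Stage 3: the lead persists.* With probability tending to one as $\kappa\downarrow0$,
$$
|G(t)|\le0.1+(1-e^{-t/n})(\sigma_\pi/\sqrt n+\delta/2)\sqrt\Lambda\qquad\text{for all }t\le e^\Lambda.
$$
This follows from continuity for small $t$, from $\Lambda\to\infty$ on bounded intervals away from zero, and from (B.8) for large $t$. On this event, (B.7) and (D.2) give
$$
x_0+0.8+c\delta\sqrt\Lambda\,(t\wedge1)\le O(t)\le x_0+C\sqrt\Lambda.
$$
For $t\le T_*$, the idle solutions in Lemma B.3 therefore satisfy
$$
x(t)\le x_0+0.1+C\kappa\sqrt\Lambda\,t\le x_0+0.1+C\Lambda^{1/4}(t\wedge1).
$$
By Lemma B.3, for small $\kappa$ and then small $\beta$, with probability at least $1/2$ every leader exceeds every idle entry by at least $1/2$ throughout $[0,T_*]$, in the units of $X$.

Combining the three stages by the strong Markov property proves (D.1). ∎

### D.3 Balancing the Motion of the Smallest Entry

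Put $\omega:=1+2\log(1/p)$, with $p$ as in Lemma D.2. Define
$$
\tilde U:=-\omega^{-1}\log\sum_ie^{-\omega y_i},\qquad \tilde\Delta:=\log\sum_ie^{y_i}-\tilde U.
$$
These are within constants of $U$ and $\Delta$, and they have bounded first and second derivatives. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $J_1$, and supported in $J_2$, with bounded first and second derivatives. Set
$$
\chi:=\zeta(\sqrt\beta\,\tilde U)^2,\qquad F:=e^{\lambda\Phi-\omega\tilde\Delta}.
$$

We state pointwise bounds on $\{\beta\|y\|\le1\}$. By Lemma B.1, the complement has probability at most $\kappa^{-C}e^{-c/\beta}$. By Cauchy–Schwarz and Lemma B.2, it contributes $o(\beta)$ to every expectation below.

By (B.5), $|\mathcal G\tilde\Delta|\le C(1+\operatorname{sp})$. Lemma B.2 therefore lets us choose the constant $\lambda$ so large that
$$
\mathcal GF\le F(C-\operatorname{sp}),\qquad (1+\operatorname{sp})\,e^{\omega(\operatorname{sp}-\Delta)}\le CF. \tag{D.4}
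$$
The same lemma gives $\mathbb E[F(1+\operatorname{sp})^2]\le C$.

*Reduction to flat tables.* We have $\|\nabla\chi\|\le C\sqrt{\beta\chi}$ and $\|\nabla^2\chi\|\le C(\sqrt{\beta\chi}+\beta)$. By (B.5), (D.4), and Young's inequality,
$$
\mathcal G(F\chi)\le F\chi\,(C_1-\operatorname{sp})+C\beta F(1+\operatorname{sp})^2.
$$
Take expectations and put $B:=C_1+1$. This gives
$$
\mathbb E[F\chi]\le B\,\mathbb E[F\chi;\ \operatorname{sp}\le B]+C\beta.
$$
On $\{\operatorname{sp}\le B\}$, we have $F\le Ce^{-\omega\Delta}$. Split according to the integer part of $\Delta$ and apply Lemma D.2. Values $\Delta>\beta^{-1/4}-1$ contribute $o(\beta)$. Using Lemma D.3, we obtain
$$
\mathbb E[F\chi]\le C\sum_{k\ge1}e^{-\omega k}p^{-2k}\,\mathbb P(Y\in\mathcal H)+C\beta\le C\kappa\Lambda^{1/4}\sqrt\beta+C\beta. \tag{D.5}
$$

*The upward pull of exploration.* The weights $a_i:=\partial_i\tilde U$ are nonnegative and sum to one. The smallest entry has weight at least $1/|\mathcal I|$, and each leader has weight at most $e^{\omega(\operatorname{sp}-\Delta)}$. By (B.1) and (D.4),
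$$
(1+\operatorname{sp})\sum_i\nu_ia_i\le\varepsilon(1+\operatorname{sp})+CF.
$$
Moreover, $u_i+\rho\mathsf P_iv_y-y_i=(\max_jy_j-y_i)+O(1+\operatorname{sp})$, and $|\partial_i^2\tilde U|\le\omega a_i$. Keeping the positive contribution of the smallest entry gives
$$
\mathcal G\tilde U\ge c\varepsilon\Delta-C\varepsilon(1+\operatorname{sp})-CF.
$$
The variance rate of $\tilde U$ is at most $C(\varepsilon+F)$.

Let $f(r):=\int_{-\infty}^r\zeta(\sqrt\beta\,r')^2\,\mathrm dr'$. Then $f'(\tilde U)=\chi$ and $|f''(\tilde U)|\le C(\chi+\beta)$. The identity $\mathbb E[\mathcal Gf(\tilde U)]=0$ yields
$$
\varepsilon\,\mathbb E[\Delta(Y)\chi]\le C\,\mathbb E[F\chi]+C\beta.
$$
Recall that $\varepsilon=\kappa\beta$ and $\Delta(X)=\sqrt\beta\,\Delta(Y)$. Also, $\chi=1$ when $U(X)\in J_0$ and $\beta$ is small. Together with (D.5), this gives
$$
\limsup_{\beta\downarrow0}\ \mathbb E\big[\Delta(X);\ U(X)\in J_0\big]\le C\Lambda^{1/4}.
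$$

Finally, $\bar w_\pi-\ell(\pi)\ge1/(K\sqrt n)$ for every $\pi\in\Pi^*$. Proposition 1 therefore gives $\Delta(X)\ge c\sqrt\Lambda$ with high probability. By Markov's inequality,
$$
\limsup_{\beta\downarrow0}\ \mathbb P\big(U(X)\in J_0\big)\le C\Lambda^{-1/4}+o(1)\longrightarrow0\qquad\text{as }\kappa\downarrow0.
$$
This proves Proposition 2. ∎
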